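\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,stmaryrd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Sc}{\mathcal S}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\outp}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\par}

\title{Unbiased Estimation from Magnitudes of Frame Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
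Cram\'er--Rao bounds for phase retrieval in Gaussian noise are statements about unbiased estimators. We ask whether such estimators exist. An estimator of $x\in\C^n$ that is unbiased on an open set of signals never has a finite moment of order $p>1$. The same holds for $xx^*$, unless the frame determines every $n\times n$ matrix. Nevertheless, exactly unbiased estimators do exist. For every injective frame we determine their best integrability, in terms of the sublevel sets of the bilinear criterion in Balan's least-square algorithm. In every dimension, the largest possible integrability is reached by generic frames of $4n-4$ vectors and by no smaller frame. For those frames we also find the sharp rate at which the bias of a finite-variance estimator can decay with the signal-to-noise ratio.
\end{abstract}

\maketitle

{\bf AMS Subject Classification Numbers}: 42C15, 62F10, 32A07, 94A12

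\medskip
{\bf Key words:} Frame, phase retrieval, unbiased estimator, Cram\'er--Rao lower bound, tube domain

\section{Introduction}

This paper studies unbiased estimation of a vector $x\in\C^n$ from noisy magnitudes of its coefficients in a frame $\{f_1,\ldots,f_m\}$.

Specifically, we observe $y_k=|\ip{x}{f_k}|^2+\nu_k$, where the $\nu_k$ are independent centered Gaussian variables of known variance. We ask whether some function of $y$ has mean exactly $xx^*$ (or $x$, once the global phase is fixed) on an open set of signals, and how light its tails can be.

The Cram\'er--Rao lower bound (CRLB) for this model was derived in \cite{Bal12} in the real case and in \cite{Bal16,BCMN14} in the complex case. It was developed further in \cite{Bal16b,QSHHS16}, and it is a standard benchmark for algorithms. The paper \cite{Bal16} also bounds from above the error of any unbiased estimator that attains it. The authors of \cite{QFSHX17} remark that in applications an unbiased estimator need not exist. As far as we know, the question has not been examined for this model.

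Several related facts are known in statistics. Unbiased estimation of a function of a Gaussian mean amounts to solving the heat equation backwards \cite{Kol50}, and exponential families with polynomial constraints were studied in \cite{KP67}. The reciprocal of a positive Gaussian mean has an unbiased estimator \cite{VN93}. Andrews and Armstrong \cite{AA17} used it to estimate a ratio without bias, and showed that their estimator is asymptotically efficient although it has no moment of order $p>1$. This is the closest precedent for what we find. The obstruction in \cite{SLS18} concerns estimators forced to take values in the parameter set, a restriction we do not impose. When no unbiased estimator exists, removing the bias makes the variance diverge \cite{DS89}.

Our answer uses objects that were introduced in \cite{Bal16} for another purpose. The Iterative Regularized Least-Square (IRLS) algorithm of that paper replaces $xx^*$ by the symmetric outer product $\outp uv$, which is the real part of the complex rank-one operator $uv^*$. The mean of an estimator extends holomorphically to a tube, and this tube meets the complex rank-one operators in a sublevel set of the IRLS criterion. We prove that the best integrability of an unbiased estimator is given exactly by the level at which two connected points of that set first have the same measurements. As a consequence, the number $4n-4$ is the exact threshold for optimal integrability in every dimension. It is not the threshold for injectivity: the conjecture of \cite{BCMN14} to that effect was disproved in \cite{Vin15}.

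Section \ref{sec2} fixes the notation and states the results we use. Section \ref{sec3} contains the existence and integrability theorems. Section \ref{sec4} draws the consequences for the CRLB and determines the least bias compatible with finite variance. Conclusions are in section \ref{sec5}.

\section{Background}\label{sec2}

Let $H=\C^n$, $n\ge2$, with scalar product linear in the first argument, and let $\{f_1,\ldots,f_m\}$ be a frame, that is, a spanning set.

\subsection{Problem Definition and Notations}

We mostly follow \cite{Bal16}. The operator $uv^*$ maps $w$ to $\ip wv u$, and $\outp uv=\frac12(uv^*+vu^*)$. For $T\in B(H)$ we put $\re T=\frac12(T+T^*)$ and $\im T=\re(-iT)$. The operator, Frobenius and nuclear norms are $\norm T$, $\norm T_2$ and $\norm T_1$. The set $\Sc^{p,q}$ consists of the self-adjoint operators with at most $p$ positive and $q$ negative eigenvalues. In particular $\Sc^{1,1}=\{\outp uv:u,v\in H\}$. Define
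\[
\Ac:B(H)\to\C^m,\quad \Ac(T)_k=\ip{Tf_k}{f_k},\qquad \alpha(x)=\Ac(xx^*).
\]
Throughout, $\Ac$ acts on all operators, self-adjoint or not. We call $\alpha$ injective if it is injective up to a global phase.

Let $\Rc=\{uv^*:u,v\in H\}$ and $V=\Ac(\Rc)$. The set $\Rc\setminus\{0\}$ is a complex manifold of dimension $2n-1$, with tangent space $\{av^*+ub^*:a,b\in H\}$ at $uv^*$. For $z,w\in\C^m$ we write $z\cdot w=\sum_kz_kw_k$. Note that
\begin{equation}\label{eq:re}
\re\Ac(uv^*)=\Ac(\outp uv),\qquad \norm{\Ac(uv^*)}^2=\alpha(u)\cdot\alpha(v).
\end{equation}

The measurement model and its signal-to-noise ratio are
\[
y=\alpha(x)+\nu,\quad \nu\sim\mathcal N(0,\sigma^2I_m),\qquad \snr(x)=\frac{\norm{\alpha(x)}^2}{m\sigma^2}.
\]
We write $\E_\theta$ for expectation when $y\sim\mathcal N(\theta,\sigma^2I_m)$. An {\em estimator} is a Borel map $\omega$ from $\R^m$ to a finite-dimensional vector space. It is {\em unbiased for $xx^*$ at $x$} if it is integrable under $\E_{\alpha(x)}$ with mean $xx^*$. Taking $\re\omega$ makes such an estimator self-adjoint at no cost.

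The relevant scale of integrability lies between $L^1$ and all the spaces $L^p$, $p>1$:
\[
\Psi_c(t)=t\exp\left(c\sqrt{2\log^+t}\right),\qquad c>0.
\]
Fix $x_0\ne0$ and put $X_0=x_0x_0^*$, $\theta_0=\alpha(x_0)$. The {\em integrability index} $\kappa(x_0)$ is the supremum of the $c>0$ for which some estimator $\omega$ is unbiased for $xx^*$ at all $x$ near $x_0$ and satisfies $\E_{\theta_0}\Psi_c(\norm\omega)<\infty$. We set $\sup\emptyset=0$. A finite moment of some order $p>1$ would give $\kappa(x_0)=\infty$.

The IRLS criterion of \cite{Bal16}, for the data $\theta_0$ and without regularization, is
\[
J(u,v)=\norm{\theta_0-\Ac(\outp uv)}^2 .
\]
For $0<r\le\norm{\theta_0}$ let $\Omega_r$ be the connected component of $\{uv^*:J(u,v)<r^2\}$ that contains $X_0$. It is an open subset of $\Rc\setminus\{0\}$. By (\ref{eq:re}) it is a component of $\Rc\cap\Ac^{-1}(T_r)$, where $T_r$ is the tube
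\[
T_r=\{z\in\C^m:\norm{\re z-\theta_0}<r\}.
\]
The {\em collision radius} is
\[
\rho(x_0)=\sup\{r\in(0,\norm{\theta_0}]:\ \Ac\text{ is injective on }\Omega_r\}.
\]
It does not depend on $\sigma$.

To estimate $x$ itself, fix a unit vector $z_0$ and let $E=\{x:\im\ip x{z_0}=0\}$ and $E_+=\{x\in E:\ip x{z_0}>0\}$. Open balls are denoted by $\BB(w,r)$. The letter $C$ denotes constants that may change from line to line.

\subsection{Existing Results}

\begin{thm}\label{t:known}
The following statements hold.
\begin{enumerate}
\item (\cite{Bal16}, Theorems 3.1 and 4.1) The map $\alpha$ is injective if and only if there are $0<A_0\le B_0$ with $A_0\norm T_1\le\norm{\Ac(T)}\le B_0\norm T_1$ for all $T\in\Sc^{1,1}$.
\item (\cite{Bal16}, Section 5.5) Say that the frame satisfies {\em Assumption A} if $X\in\Sc^{1,1}$ and $\Ac(X)=\alpha(x)$ imply $X=xx^*$. This holds if and only if there is $A_3>0$ with $A_3\norm{X-xx^*}_1^2\le\norm{\Ac(X)-\alpha(x)}^2$ for all $X\in\Sc^{1,1}$, $x\in H$.
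\item (\cite{Bal16}, Section 4.2) If $\alpha$ is injective and $x_0\in E_+$, the differential $\Lambda:E\to\R^m$ of $\alpha|_E$ at $x_0$ is injective. The CRLB for the covariance of unbiased estimators of $x$ is $\sigma^2(\Lambda^T\Lambda)^{-1}$.
\item (\cite{CEHV15}, proof of Theorem 1.1, and Proposition 5.1) For a generic frame with $m\ge4n-4$, $\ker\Ac$ contains no operator of rank $1$ or $2$. For every frame with $m\le4n-5$ it contains one.
\end{enumerate}
\end{thm}

We also use two classical theorems. Below, psh means plurisubharmonic.

\begin{thm}\label{t:tools}
\begin{enumerate}
\item (\cite{Hor90}, Theorem 4.4.2) Let $\Omega\subset\C^m$ be open and pseudoconvex, and let $\varphi$ be psh on $\Omega$. If $f$ is a $\bar\partial$-closed $(0,1)$-form with $\int_\Omega\norm f^2e^{-\varphi}<\infty$, then $\bar\partial u=f$ has a solution with $\int_\Omega|u|^2e^{-\varphi}(1+\norm z^2)^{-2}<\infty$.
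\item (Serre; \cite{Har77}, Theorem III.5.2 applied to the ideal sheaf) If $Y$ is a closed subvariety of a projective space and $d$ is large, every section of $\mathcal O_Y(d)$ is the restriction of a homogeneous polynomial of degree $d$.
\end{enumerate}
\end{thm}

\section{New Analysis Results}\label{sec3}

If $\ker\Ac=\{0\}$, which requires $m\ge n^2$, a linear function of $y$ is unbiased for $xx^*$; this is the setting of \cite{BBCE09}. Our results concern the other frames.

\begin{thm}\label{t:main}
Assume $\ker\Ac\ne\{0\}$ and let $x_0\ne0$. Then
\[
\kappa(x_0)\le\frac{\rho(x_0)}\sigma\le\sqrt{m\,\snr(x_0)} .
\]
In particular, an estimator of $xx^*$ that is unbiased near $x_0$ has no finite moment of order $p>1$ at $x_0$. If moreover $\alpha$ is injective, then
\[
\kappa(x_0)=\frac{\rho(x_0)}{\sigma}.
\]
\end{thm}

\begin{thm}\label{t:4n}
Assume $\ker\Ac\neq\{0\}$. The following are equivalent:
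\begin{enumerate}
\item $\kappa(x)=\sqrt{m\,\snr(x)}$ for every $x\ne0$.
\item $\kappa(x)=\sqrt{m\,\snr(x)}$ on a set of positive measure.
\item $\ker\Ac$ contains no operator of rank $1$ or $2$.
\item For every $x_0\ne0$ there is an estimator $\omega$ that is unbiased for $xx^*$ at every $x\ne0$ and satisfies $\E_{\theta_0}\Psi_c(\norm\omega)<\infty$ for all $c<\sqrt{m\,\snr(x_0)}$.
\end{enumerate}
These conditions hold for a generic frame with $4n-4\le m<n^2$. They fail for every frame with $m\le4n-5$.
\end{thm}

For frames that need not satisfy (3), the stability constants of Theorem \ref{t:known} bound the collision radius from below.

\begin{corollary}\label{c:A}
Under Assumption A, for every $x_0\ne0$,
\[
\rho(x_0)\ge\frac{\sqrt{A_3}}5\left(\frac{A_0}{B_0}\right)^2\norm{x_0}^2,
\]
and some estimator is unbiased for $xx^*$ at all $x$ near $x_0$.
\end{corollary}

The proofs are given in section \ref{ss:proofs}.

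\begin{remark}
Injectivity of $\alpha$ excludes only the self-adjoint operators of rank $1$ or $2$ from $\ker\Ac$. Unbiased estimators detect the others as well. For example, the frame of $11$ vectors in $\C^4$ found in \cite{Vin15} is injective, yet $\kappa(x)<\sqrt{m\,\snr(x)}$ for almost every $x$.
\end{remark}

\subsection{Estimators and holomorphic functions on tubes}

Let $G\subset\R^m$ be open and convex. A holomorphic function on $G+i\R^m$ is {\em tempered} if it has polynomial growth on $K+i\R^m$ for every compact $K\subset G$. By Cauchy's estimates its derivatives are then tempered too. The next lemma is a quantitative form of the inversion of the heat equation used in \cite{Kol50,VN93}.

\begin{lemma}\label{l:tube}
\begin{enumerate}
\item If $\E_{\theta_0}\Psi_c(\norm\omega)<\infty$, then $\theta\mapsto\E_\theta\omega$ is defined on $\BB(\theta_0,c\sigma)$ and extends holomorphically to $T_{c\sigma}$.
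\item Let $g$ be tempered on $G+i\R^m$. Then
\begin{equation}\label{eq:omega}
\omega(y)=(2\pi\sigma^2)^{-m/2}\int_{\R^m}g(\theta+i\eta)\,e^{(\theta+i\eta-y)\cdot(\theta+i\eta-y)/2\sigma^2}\,d\eta
\end{equation}
does not depend on $\theta\in G$, and $\E_\theta\omega=g(\theta)$ for all $\theta\in G$. For compact $K\subset G$,
\begin{equation}\label{eq:growth}
\norm{\omega(y)}\le C\exp\left(\dist(y,K)^2/2\sigma^2\right),
\end{equation}
with $C$ uniform for bounded $\sigma$. If $\BB(\theta_0,r)\subset G$, then $\E_{\theta_0}\Psi_c(\norm\omega)<\infty$ for all $c<r/\sigma$.
\end{enumerate}
\end{lemma}

\pf{Proof of Lemma \ref{l:tube}}
(1) Normalize so that $\theta_0=0$ and $\sigma=1$. Let $0<b<c$ and $b/c<\beta<1$. Where $\norm{\omega(y)}>e^{\beta^2\norm y^2/2}$ we have $\norm\omega e^{b\norm y}\le\Psi_c(\norm\omega)$. Elsewhere $\norm\omega e^{b\norm y}\le e^{\beta^2\norm y^2/2+b\norm y}$, which is integrable under $\E_0$. Hence $\E_0[\norm\omega e^{b\norm y}]<\infty$ for all $b<c$. Therefore $e^{-z\cdot z/2}\,\E_0[\omega\, e^{y\cdot z}]$ is holomorphic on $T_c$. At a real point $z=\theta$ it equals $\E_\theta\omega$.

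(2) Independence of $\theta$ follows from Cauchy's theorem. For fixed $\theta$, formula (\ref{eq:omega}) reads
\[
\omega(y)e^{-\norm{y-\theta}^2/2\sigma^2}=(2\pi\sigma^2)^{-m/2}\int g(\theta+i\eta)e^{-\norm\eta^2/2\sigma^2}e^{i\eta\cdot(\theta-y)/\sigma^2}d\eta .
\]
The right side is the Fourier transform of a Schwartz function. Integrating in $y$ and using Fourier inversion gives $\E_\theta\omega=g(\theta)$. Choosing for $\theta$ a point of $K$ nearest to $y$ gives (\ref{eq:growth}).

Finally let $K$ be the closed ball of center $\theta_0$ and radius $r'$, with $c\sigma<r'<r$, and put $t=\norm{y-\theta_0}$. By (\ref{eq:growth}), $\sqrt{2\log^+\norm\omega}\le t/\sigma+C$, and
\[
\Psi_c(\norm{\omega(y)})\,e^{-t^2/2\sigma^2}\le Ce^{(c\sigma-r')t/\sigma^2}.
\]
The right side is integrable on $\R^m$. \hfill$\Box$

\subsection{Analysis of the map $\Ac$ on $\Rc$}

\begin{lemma}\label{l:geom}
Assume $\alpha$ is injective.
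\begin{enumerate}
\item If $T\in\Rc$ or $T=ax^*+xb^*$, then $\norm{\Ac(T)}\ge A_0\norm T_2$. In particular $\Ac|_\Rc$ is proper and $V$ is an algebraic variety.
\item If $\Ac$ is injective on an open subset of $\Rc\setminus\{0\}$, it is an immersion there.
\item Let $x\ne0$ and $\lambda\in\C\setminus\{0\}$. Then $\lambda\alpha(x)$ has a neighborhood $N$ such that $V\cap N$ is a complex submanifold and $\Ac:\Rc\cap\Ac^{-1}(N)\to V\cap N$ is biholomorphic.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:poly}
Assume $\ker\Ac$ contains no operator of rank $1$ or $2$. There is $d\ge1$ with the following property. For every homogeneous polynomial $q$ of degree $d$ on $\C^m$ there is a $B(H)$-valued polynomial $P_q$ such that
\[
P_q(\Ac(Z))=q(\Ac(Z))\,Z\qquad\text{for all }Z\in\Rc .
\]
\end{lemma}

Linearizing the reconstruction problem by polynomials of higher degree is the idea of \cite{Bal09}.

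\pf{Proof of Lemma \ref{l:geom}}
(1) In both cases $\re T$ and $\im T$ belong to $\Sc^{1,1}$, so
\[
\norm{\Ac(T)}^2=\norm{\Ac(\re T)}^2+\norm{\Ac(\im T)}^2\ge A_0^2\norm T_2^2 .
\]
Thus $\Ac$ induces a morphism on the projectivization of $\Rc$, and $V$ is the cone over its image.

(2) Suppose $M=av^*+ub^*\ne0$ is tangent at $uv^*$ and $\Ac(M)=0$. For small real $\epsilon\ne0$, the operators $(u\pm\epsilon a)(v\pm\epsilon b)^*$ are close to $uv^*$ and differ by $2\epsilon M$. They have the same image, a contradiction.

(3) By homogeneity take $\lambda=1$. If $Z\in\Rc$ and $\Ac(Z)=\alpha(x)$, then $\Ac(\im Z)=0$, so $\im Z=0$ and $Z=\pm ww^*$. The minus sign is impossible because $\alpha(x)$ is a nonzero vector with nonnegative entries. Hence $Z=xx^*$. By (1), $\Ac$ is an immersion at $xx^*$, so it embeds a neighborhood of $xx^*$ in $\Rc$. By properness, that neighborhood contains $\Rc\cap\Ac^{-1}(N)$ when $N$ is small. \hfill$\Box$

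\pf{Proof of Lemma \ref{l:poly}}
Elements of $\Rc$, their differences, and tangent vectors to $\Rc$ all have rank at most $2$. Hence $\Ac$ induces an injective immersion of $\mathbb P(\Rc)\cong\mathbb P^{n-1}\times\mathbb P^{n-1}$ into $\mathbb P^{m-1}$, that is, a closed embedding with some image $Y$. The entries of $q(\Ac(Z))Z$ are sections of $\mathcal O_Y(d+1)$. Now apply Theorem \ref{t:tools}(2). \hfill$\Box$

\subsection{Extension with polynomial growth}

The existence half of Theorem \ref{t:main} rests on the following lemma. The tube is unbounded, and it may meet $V$ in other pieces that cross $\Ac(\Omega_r)$. What makes the extension possible is that injectivity of $\alpha$ controls $\Ac(\Omega_r)$ at infinity. The rest of the proof is the standard $\bar\partial$ method \cite{Hor90}, with local weights glued by a maximum as in \cite{Dem92}.

\begin{lemma}\label{l:ext}
Assume $\alpha$ is injective, $0<r'<r\le\norm{\theta_0}$, and $\Ac$ is injective on $\Omega_r$. Let $h$ be holomorphic on $\Omega_r$ with $|h(Z)|\le C(1+\norm Z)^N$. Then there is a holomorphic function $g$ of polynomial growth on $T_{r'}$ such that $g(\Ac(Z))=h(Z)$ for all $Z\in\Omega_r\cap\Ac^{-1}(T_{r'})$.
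\end{lemma}

\pf{Proof of Lemma \ref{l:ext}}
By Lemma \ref{l:geom}, $\Ac:\Omega_r\to T_r$ is a proper injective immersion. So $W=\Ac(\Omega_r)$ is a closed complex submanifold of $T_r$, of codimension $k=m-2n+1$. We regard $h$ as a function on $W$, where $|h(w)|\le C(1+\norm w)^N$. If $k=0$ then $W=T_r$ and we are done, so let $k\ge1$. Fix $r'<r_1<r_2<r$ and put $\Delta(z)=\min\{1,\dist(z,W)\}$. All constants below are uniform in $w$, $z$ and the ball indices.

\smallskip
{\em Step 1: uniform retractions.} We claim that there is $0<\delta<\min\{1,r-r_2\}$ such that each $w\in W\cap T_{r_2}$ admits a holomorphic map
\[
\pi_w:\BB(w,\delta)\to W,\qquad \pi_w=\mathrm{id}\text{ on }W\cap\BB(w,\delta),\qquad\norm{D\pi_w}\le C .
\]
A submanifold has local holomorphic retractions. By compactness the claim therefore holds for $w$ in any bounded set, and it remains to treat large $w=\Ac(Z)$, $Z\in\Omega_r$.

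Since $\re Z\in\Sc^{1,1}$, we have $\norm{\re Z}_1\le\norm{\re w}/A_0\le2\norm{\theta_0}/A_0$. So as $\norm w\to\infty$, the operator $Z/\norm Z$ approaches the skew-adjoint elements of $\Rc$ of norm one. Hence $w/\norm Z$ approaches the compact set $\Sigma=\{\pm i\alpha(x):\norm x=1\}$. By Lemma \ref{l:geom}(3), $\Sigma$ is covered by finitely many open sets carrying holomorphic retractions with bounded derivative, each onto a part of $V$ where $(\Ac|_\Rc)^{-1}$ is single-valued and holomorphic. For large $w$, one of these sets contains a ball of fixed radius around $w/\norm Z$. Since $V$ is a cone, dilating by $\norm Z$ gives a retraction $\pi_w:\BB(w,1)\to V$ with the same derivative bound $C$.

Take $\delta$ with $C\delta<r-r_2$. Then $(\Ac|_\Rc)^{-1}\circ\pi_w$ maps $\BB(w,\delta)$ onto a connected subset of $\Rc\cap\Ac^{-1}(T_r)$ containing $Z$. This subset lies in $\Omega_r$, so $\pi_w$ takes values in $W$. The claim follows.

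By Cauchy's estimates we may decrease $\delta$ so that $\norm{D\pi_w-D\pi_w(w)}\le\frac12$ on $\BB(w,\delta)$. For $p,q\in W\cap\BB(w,\delta)$ this gives $\norm{p-q}\le2\norm{D\pi_w(w)(p-q)}$. Thus $W\cap\BB(w,\delta)$ is a Lipschitz image of a bounded subset of the tangent space of $W$ at $w$. It can be covered by $Ct^{-2(m-k)}$ balls of radius $t$, for $0<t\le1$. So the points of $\BB(w,\delta/4)$ with $\Delta<t$ have volume at most $Ct^{2k}$, and
\begin{equation}\label{eq:vol}
\int_{\BB(w,\delta/4)}\Delta^{2-2k}\le C .
\end{equation}

\smallskip
{\em Step 2: a smooth extension.} Let $s=\min\{\delta/20,(r_2-r_1)/4\}$ and let $\{z_j\}$ be a maximal $s$-separated subset of $T_{r_1}$. The balls $\BB(z_j,s)$ cover $T_{r_1}$, and the balls $B_j=\BB(z_j,2s)$ have bounded overlap.

If $\dist(z_j,W)<3s$, choose $w\in W$ with $\norm{w-z_j}<3s$. Then $w\in T_{r_2}$ and $B_j\subset\BB(w,\delta/4)$. Put $F_j(z)=z-\pi_w(z)$ and $h_j=h\circ\pi_w$. Otherwise $\Delta\ge s$ on $B_j$, and we put $F_j=1$ and $h_j=0$. We obtain
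\begin{equation}\label{eq:local}
\begin{gathered}
C^{-1}\Delta\le\norm{F_j}\le C\Delta,\qquad |h_j|\le C(1+\norm z)^N\qquad\text{on }B_j,\\
|h_i-h_j|\le C(1+\norm z)^N\Delta\qquad\text{on }B_i\cap B_j .
\end{gathered}
\end{equation}
Indeed, for a ball of the first kind, a point $p\in W$ nearest to $z\in B_j$ lies in $\BB(w,\delta/2)$. There $F_j(p)=0$ and $h_j(p)=h(p)$. On $\BB(w,\delta/2)$ the derivative of $F_j$ is bounded, and that of $h_j$ is at most $C(1+\norm z)^N$ by Cauchy's estimates. Also $\norm{F_j(z)}\ge\Delta(z)$ because $\pi_w(z)\in W$. When a ball of the second kind is involved, the estimates follow from $\Delta\ge s$.

Take a partition of unity $\{\chi_j\}$ on $T_{r_1}$, subordinate to $\{B_j\}$, with bounded gradients. Put $\tilde h=\sum_j\chi_jh_j$. Then $\tilde h=h$ on $W\cap T_{r_1}$. On $B_i$ we have $\bar\partial\tilde h=\sum_j(h_j-h_i)\bar\partial\chi_j$, so
\begin{equation}\label{eq:dbar}
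|\tilde h|\le C(1+\norm z)^N,\qquad\norm{\bar\partial\tilde h}\le C(1+\norm z)^N\Delta .
\end{equation}

\smallskip
{\em Step 3: a weight singular along $W$.} For $z\in T_{r_1}$ let
\[
\phi(z)=\max_{j:\,z\in B_j}\left\{\log\norm{F_j(z)}^2-M\norm{z-z_j}^2\right\}.
\]
By (\ref{eq:local}), $\phi=\log\Delta^2+O(1)$. If $M$ is large, (\ref{eq:local}) also shows that at points with $\norm{z-z_j}>3s/2$ the term with index $j$ is dominated by any term with $\norm{z-z_i}<s$. So $\phi$ is locally a maximum over a fixed finite set of indices, and $\phi+M\norm z^2$ is psh. The function $2\norm{\re z}^2-\norm z^2=\re(z\cdot z)$ is pluriharmonic. Therefore
\[
\varphi=k\left(\phi+2M\norm{\re z}^2\right)+N'\log(1+\norm z^2)
\]
is psh on $T_{r_1}$ for every $N'>0$. Since $\re z$ is bounded, $e^{-\varphi}$ is comparable to $\Delta^{-2k}(1+\norm z)^{-2N'}$.

\smallskip
{\em Step 4: correction.} By (\ref{eq:vol}) and (\ref{eq:dbar}), $\int_{T_{r_1}}\norm{\bar\partial\tilde h}^2e^{-\varphi}<\infty$ if $N'$ is large. The tube is convex, so Theorem \ref{t:tools}(1) gives $u$ with $\bar\partial u=\bar\partial\tilde h$ and
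\[
\int_{T_{r_1}}|u|^2\Delta^{-2k}(1+\norm z)^{-2N'-4}<\infty .
\]
The function $g=\tilde h-u$ is holomorphic, so $u$ is continuous. As $\Delta^{-2k}$ is not integrable near any point of $W$, $u$ vanishes on $W\cap T_{r_1}$, and $g=h$ there. Finally, $g$ is square integrable on $T_{r_1}$ against a negative power of $1+\norm z$. The mean value inequality gives polynomial growth on $T_{r'}$. \hfill$\Box$

\subsection{Proof of Theorems \ref{t:main}, \ref{t:4n} and Corollary \ref{c:A}}\label{ss:proofs}
\mbox{}

\pf{Proof of Theorem \ref{t:main}}
The inequality $\rho(x_0)\le\norm{\theta_0}=\sigma\sqrt{m\,\snr(x_0)}$ holds by definition. Let $\omega$ be unbiased near $x_0$ with $\E_{\theta_0}\Psi_c(\norm\omega)<\infty$. Put $r=c\sigma$. By Lemma \ref{l:tube}(1) there is a holomorphic $g$ on $T_r$ with $g(\alpha(x))=xx^*$ for $x$ near $x_0$.

Suppose $r>\norm{\theta_0}$. For $x$ near $x_0$ the segment from $0$ to $\alpha(x)$ lies in $T_r$. The identity $g(t\alpha(x))=t\,xx^*$ holds for $t$ near $1$, hence by analyticity for $t$ near $0$. Differentiating gives $Dg(0)\Ac(xx^*)=xx^*$. These operators $xx^*$ span $B(H)$ over $\C$, so $\ker\Ac=\{0\}$, contrary to the hypothesis.

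Thus $r\le\norm{\theta_0}$. The map $(u,w)\mapsto g(\Ac(uw^T))-uw^T$ is holomorphic near $(x_0,\bar x_0)$ and vanishes on the set $w=\bar u$. Hence it vanishes identically near that point. So $g(\Ac(Z))=Z$ on a neighborhood of $X_0$ in $\Rc$, and then on all of the connected manifold $\Omega_r$. It follows that $\Ac$ is injective on $\Omega_r$, and $c\sigma\le\rho(x_0)$.

Conversely, let $\alpha$ be injective and $0<c\sigma<r'<r<\rho(x_0)$. Apply Lemma \ref{l:ext} to each entry of $h(Z)=Z$. This gives a tempered $g$ on $T_{r'}$ with $g(\alpha(x))=xx^*$ for $x$ near $x_0$. By Lemma \ref{l:tube}(2), the estimator (\ref{eq:omega}) is unbiased near $x_0$ and has a finite $\Psi_c$ moment. \hfill$\Box$

\pf{Proof of Theorem \ref{t:4n}}
(3)$\Rightarrow$(4). Apply Lemma \ref{l:poly} with $q(z)=(\theta_0\cdot z)^d$. The function $g=P_q/q$ is tempered on $G+i\R^m$, where $G=\{\theta:\theta_0\cdot\theta>0\}$. This half-space contains $\BB(\theta_0,\norm{\theta_0})$. It also contains $\alpha(x)$ for every $x\ne0$, because $\theta_0\cdot\alpha(x)=\norm{\Ac(x_0x^*)}^2>0$. Since $g(\alpha(x))=xx^*$, Lemma \ref{l:tube}(2) gives (4).

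(4)$\Rightarrow$(1) follows from the upper bound in Theorem \ref{t:main}, and (1)$\Rightarrow$(2) is trivial.

(2)$\Rightarrow$(3). Suppose (3) fails. Then there are distinct $Z_1,Z_2\in\Rc$ with $\Ac(Z_1)=\Ac(Z_2)=z\ne0$. Indeed, if $\ker\Ac$ contains a rank-one operator $uv^*$, take $Z_1=uu^*$ and $Z_2=u(u-v)^*$. If not, write a rank-two element of the kernel as $Z_1-Z_2$.

Let $Q=\sum_kz_kf_kf_k^*$. Then $Q\ne0$, since $\operatorname{tr}(Z_1^*Q)=\norm z^2$. So $z\cdot\alpha(x)=\ip{Qx}x$ is nonzero for almost every $x$. Fix $x_0$ with $z\cdot\theta_0\ne0$. By Theorem \ref{t:main} it suffices to show that $\rho(x_0)<\norm{\theta_0}$.

Put $\ell(Z)=\theta_0\cdot\Ac(Z)$ and $\Rc_1=\{Z\in\Rc:\ell(Z)=\norm{\theta_0}^2\}$. Then $X_0\in\Rc_1$. After multiplying $Z_1$ and $Z_2$ by the same complex number, we may assume they lie in $\Rc_1$ too. The set $\Rc_1$ is path connected. It is the image of the complement of the complex hypersurface $\{(u,w):\ell(uw^T)=0\}$ under the continuous map $(u,w)\mapsto\norm{\theta_0}^2uw^T/\ell(uw^T)$. Let $\Gamma\subset\Rc_1$ be a path through $X_0$, $Z_1$ and $Z_2$. For $Z\in\Gamma$ and real $t$,
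\[
\norm{\re\Ac(tZ)-\theta_0}^2=(1-2t)\norm{\theta_0}^2+t^2\norm{\re\Ac(Z)}^2 .
\]
Since $\Gamma$ is compact, some $t\in(0,1)$ makes this less than $\norm{\theta_0}^2$ for all $Z\in\Gamma$. The set $t\Gamma\cup\{sX_0:t\le s\le1\}$ is compact, connected and contained in $\Ac^{-1}(T_{\norm{\theta_0}})$. It therefore lies in $\Omega_r$ for some $r<\norm{\theta_0}$. It contains $tZ_1$ and $tZ_2$, so $\rho(x_0)\le r$.

The last two assertions follow from Theorem \ref{t:known}(4). \hfill$\Box$

\pf{Proof of Corollary \ref{c:A}}
Assumption A implies that $\alpha$ is injective. By homogeneity take $\norm{x_0}=1$. Let $r=\tau\sqrt{A_3}$ with $0<\tau\le A_0^2/(5B_0^2)$. Note that $r<\sqrt{A_3}\le\norm{\theta_0}$.

For $Z=uv^*\in\Omega_r$, Theorem \ref{t:known}(2) gives $\norm{\re Z-X_0}<\tau$. If $w$ is a unit vector orthogonal to $u$ or to $v$, then $\ip{Zw}w=0$, and so $|\ip w{x_0}|^2<\tau$. Thus $u$ and $v$ each make an angle with $x_0$ whose squared sine is less than $\tau$. Consequently
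\begin{equation}\label{eq:chart}
\begin{gathered}
Z=s(x_0+a)(x_0+b)^*,\qquad a,b\perp x_0,\\
\norm a^2,\norm b^2\le\frac\tau{1-\tau},\qquad|\re s-1|<\tau .
\end{gathered}
\end{equation}
In particular $\norm a,\norm b\le\epsilon:=A_0/(2B_0)\le\frac12$.

Let $Z'\in\Omega_r$ have parameters $s',a',b'$. Put $\mu=s-s'$, $p=sa-s'a'$ and $q^*=sb^*-s'b'^*$. Then $Z-Z'=M_1+M_2$, where
\[
M_1=\mu X_0+px_0^*+x_0q^*,\qquad M_2=pb^*+a'q^*-\mu a'b^*,
\]
and $\norm{M_1}_2^2=|\mu|^2+\norm p^2+\norm q^2$. By Lemma \ref{l:geom}(1), $\norm{\Ac(M_1)}\ge A_0\norm{M_1}_2$. By (\ref{eq:re}) and Cauchy--Schwarz, $\norm{\Ac(uv^*)}\le B_0\norm u\norm v$ for all $u,v$. Hence
\[
\norm{\Ac(M_2)}\le B_0\,\epsilon\sqrt{2+\epsilon^2}\,\norm{M_1}_2\le\tfrac34A_0\norm{M_1}_2 .
\]
So $\Ac(Z)=\Ac(Z')$ forces $\mu=0$ and $p=q=0$, that is, $Z=Z'$. This proves the bound on $\rho(x_0)$. The estimator is provided by Theorem \ref{t:main}, or is linear if $\ker\Ac=\{0\}$. \hfill$\Box$

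\section{Performance Bounds on Estimators}\label{sec4}

We first return to the estimators of $x$ to which the CRLB applies. Then we ask how much bias is needed for a finite variance.

\subsection{The Cram\'er--Rao Lower Bound}

\begin{thm}\label{t:crlb}
Let $x_0\in E_+$.
\begin{enumerate}
\item For any frame, if $\omega:\R^m\to H$ has mean $x$ at all $x\in E_+$ near $x_0$, then $\E_{\theta_0}\Psi_c(\norm\omega)=\infty$ for every $c>\sqrt{m\,\snr(x_0)}$. In particular its mean-square error is infinite.
\item Under Assumption A, there are a neighborhood $U$ of $x_0$ in $E_+$ and estimators $\omega_\sigma:\R^m\to E$, $\sigma>0$, with mean $x$ at every $x\in U$. At $x_0$, as $\sigma\to0$,
\[
\sigma^{-1}(\omega_\sigma-x_0)\longrightarrow\mathcal N\left(0,(\Lambda^T\Lambda)^{-1}\right)\quad\text{in law}.
\]
\item Under Assumption A, there are also bounded estimators whose bias on $U$ is $O(e^{-b/\sigma^2})$ for some $b>0$, and whose covariance at $x_0$ is $\sigma^2(\Lambda^T\Lambda)^{-1}+O(\sigma^3)$, as $\sigma\to0$.
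\end{enumerate}
\end{thm}

Thus the Cram\'er--Rao inequality of \cite{Bal16,BCMN14} holds with an infinite left side, and no unbiased estimator attains it. Parts (2) and (3) give two senses in which the bound is nevertheless achieved. The proof of (1) exploits the singularity of the square root, as does an argument for the von Mises--Fisher model in \cite{JJP26}.

\pf{Proof}
(1) Suppose the moment is finite and let $g$ be given by Lemma \ref{l:tube}(1). Since $c\sigma>\norm{\theta_0}$, the function $t\mapsto g(t^2\theta_0)$ is real analytic on an open interval containing $[-1,1]$. It equals $tx_0$ near $t=1$, hence on the whole interval. This is impossible, since the function is even.

(2) and (3). By homogeneity take $\norm{x_0}=1$. For small $r$, $\Ac$ is injective on $\Omega_r$ by Corollary \ref{c:A}. By (\ref{eq:chart}), for $Z\in\Omega_r$ the number $\ip{Zz_0}{z_0}$ is the product of $s$, with $\re s>\frac12$, and of a number close to $\ip{x_0}{z_0}^2>0$. So it avoids the negative real axis and is bounded away from $0$. Therefore
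\[
h(Z)=\frac{Zz_0}{\sqrt{\ip{Zz_0}{z_0}}}
\]
is holomorphic on $\Omega_r$ with polynomial growth, and $h(xx^*)=x$ for $x\in E_+$ near $x_0$. Lemma \ref{l:ext} gives a tempered $g:T_{r'}\to H$ with $g(\alpha(x))=x$ for these $x$. In particular $Dg(\theta_0)\Lambda$ is the identity on $E$.

Let $L:\C^m\to H$ be the complex-linear extension of $(\Lambda^T\Lambda)^{-1}\Lambda^T$. Then $L-Dg(\theta_0)$ vanishes on the complex span of $\Lambda(E)$. This span has dimension $2n-1$, so it is the tangent space of $V$ at $\theta_0$. By Lemma \ref{l:geom}, $\theta_0$ is a nonsingular point of the algebraic variety $V$. Hence $L-Dg(\theta_0)$ is the differential at $\theta_0$ of a polynomial map vanishing on $V$. Adding this map to $g$, we may assume $Dg(\theta_0)=L$.

Let $\omega_\sigma$ be the estimator (\ref{eq:omega}) followed by the real orthogonal projection onto $E$. Choose $U$ so small that $g(\alpha(x))=x$ on $U$ and $\alpha(U)\subset\BB(\theta_0,r'/4)$. Then $\omega_\sigma$ is unbiased on $U$.

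Let $K$ be the closed ball of center $\theta_0$ and radius $r'/2$. Define $\tilde\omega_\sigma=\omega_\sigma$ on $K$ and $\tilde\omega_\sigma=x_0$ elsewhere. For $y\in K$, taking $\theta=y$ in (\ref{eq:omega}) gives $\E\,g(y+i\sigma\xi)$ with $\xi$ a standard Gaussian vector. This is $g(y)+O(\sigma^2)$, uniformly on $K$. Therefore
\[
\tilde\omega_\sigma(\theta_0+\nu)=x_0+L\nu+O(\sigma^2+\norm\nu^2)\qquad\text{for all }\nu\in\R^m .
\]
This gives the covariance in (3). It also gives the limit in (2), because $\omega_\sigma=\tilde\omega_\sigma$ with probability tending to $1$.

It remains to bound the bias. Let $\theta\in\alpha(U)$, $y\notin K$ and $t=\dist(y,K)$. Then $\norm{y-\theta}\ge t+r'/4$, so (\ref{eq:growth}) yields
\[
\norm{\omega_\sigma(y)-x_0}\,e^{-\norm{y-\theta}^2/2\sigma^2}\le C\exp\left(-\frac{r'^2}{32\sigma^2}-\frac{r't}{4\sigma^2}\right).
\]
Integrating over $y\notin K$ proves (3) for any $b<r'^2/32$. \hfill$\Box$

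\subsection{The least bias under finite variance}

For an estimator $\omega$ of $xx^*$ let $b(x)=\E_{\alpha(x)}\omega-xx^*$. If $\omega$ has finite variance at one signal, then $b$ is defined everywhere. Here $\sigma$ is fixed and the signal grows.

\begin{thm}\label{t:bias}
\begin{enumerate}
\item Assume $\ker\Ac\ne\{0\}$ and $\omega$ has finite variance at some signal. Then for almost every $x$,
\[
\limsup_{t\to\infty}\frac{\log\norm{b(tx)}}{m\,\snr(tx)}\ge-\frac12 .
\]
\item Assume $\ker\Ac$ contains no operator of rank $1$ or $2$, as for a generic frame with $m\ge4n-4$. Then there is a smooth estimator of polynomial growth such that, for all $x\in H$,
\[
\norm{b(x)}\le C\norm x^2\exp\left(-\tfrac12\,m\,\snr(x)\right).
\]
\end{enumerate}
\end{thm}

\pf{Proof}
By rescaling take $\sigma=1$.

(1) We use the Phragm\'en--Lindel\"of argument behind Hardy's uncertainty principle \cite{Har33}. By Lemma \ref{l:tube}(1), the mean of $\omega$ extends to the entire function $g(z)=e^{-z\cdot z/2}\,\E_0[\omega\,e^{y\cdot z}]$. By Cauchy--Schwarz, $\norm{g(z)e^{z\cdot z/2}}\le C\exp(C\norm{\re z}^2)$.

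Suppose the inequality fails at $x$, normalized so that $\theta=\alpha(x)$ has norm one. Let $F(s)$ be any entry of $(g(s\theta)-s\,xx^*)e^{s^2/2}$. Then $F$ is entire and
\[
|F(s)|\le C_0\,e^{K(\re s)^2}\quad(s\in\C),\qquad|F(s)|\le Ce^{-\epsilon s^2}\quad(s>0)
\]
for some $C_0,K,\epsilon>0$.

Fix $N,\eta>0$ and consider $F(s)e^{Ns+i\eta s^2}$. On the positive axis it is bounded by a constant $C_N$ independent of $\eta$. On a ray $\arg s=\varphi<\pi/2$ with $2\eta\tan\varphi\ge K+N^2$, its modulus is at most
\[
C_0\exp\left(N\re s-N^2(\re s)^2\right)\le2C_0 .
\]
The function has order at most $2$ and the sector between these rays has opening less than $\pi/2$. So it is bounded there by $\max\{C_N,2C_0\}$. Letting $\varphi\to\pi/2$ and then $\eta\to0$ shows that $F(s)e^{Ns}$ is bounded in the first quadrant. The fourth quadrant is treated in the same way. Thus $F(s)e^{Ns}$ is bounded in the right half-plane, and hence bounded there by $C_0$, its bound on the imaginary axis. Letting $N\to\infty$ gives $F\equiv0$.

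So $g(s\theta)=s\,xx^*$ for all $s$, and $Dg(0)\Ac(xx^*)=xx^*$. Since $\ker\Ac\ne\{0\}$, this polynomial identity does not hold for all $x$. It therefore holds only on a set of measure zero.

(2) Let $d$ be as in Lemma \ref{l:poly}. The derivatives of $\theta\mapsto\E_\theta\psi$ at $0$ are the Gaussian integrals of $\psi$ against Hermite polynomials, which are linearly independent on any open set. So there is a smooth $\psi$, compactly supported in $(-\infty,0)^m$, such that all derivatives of $\chi(\theta)=1-\E_\theta\psi$ of order less than $d$ vanish at $0$. For multi-indices $|\beta|=d$ put
\[
\psi_\beta(y)=-\frac d{\beta!}\int_0^1(1-t)^{d-1}\,\E\left[(\partial^\beta\psi)\left(ty+\sqrt{1-t^2}\,\xi\right)\right]dt,
\]
where $\xi$ is a standard Gaussian vector. These functions and all their derivatives are bounded. If $y\sim\mathcal N(\theta,I)$ is independent of $\xi$, then $ty+\sqrt{1-t^2}\,\xi\sim\mathcal N(t\theta,I)$. So Taylor's formula reads
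\[
\chi(\theta)=\sum_{|\beta|=d}\theta^\beta\,\E_\theta\psi_\beta .
\]

The operators $D_k=y_k-\partial/\partial y_k$ commute. Integration by parts gives $\E_\theta[D_kf]=\theta_k\E_\theta f$ when $f$ and its derivatives have polynomial growth. Let $P_\beta$ be the polynomial of Lemma \ref{l:poly} for $q(z)=z^\beta$, and set
\[
\omega=\sum_{|\beta|=d}P_\beta(D_1,\ldots,D_m)\,\psi_\beta .
\]
At $\theta=\alpha(x)$ we obtain $\E_\theta\omega=\sum_\beta P_\beta(\theta)\E_\theta\psi_\beta=\chi(\theta)\,xx^*$. Hence $b(x)=-(\E_\theta\psi)\,xx^*$. Since $y\cdot\theta\le0$ on the support of $\psi$,
\[
|\E_\theta\psi|=e^{-\norm\theta^2/2}\left|\E_0[\psi\,e^{y\cdot\theta}]\right|\le e^{-\norm\theta^2/2}\,\E_0|\psi| .
\]
This proves (2). \hfill$\Box$

\begin{remark}
For the frames in Theorem \ref{t:bias}(2), it is the unknown scale of the signal that forces an infinite variance. Suppose the energy $\sum_k|\ip x{f_k}|^2$ is known to be $1$, and take $q(z)=(\sum_kz_k)^d$ in Lemma \ref{l:poly}. Then $P_q(y-\sigma^2\partial)1$ is a polynomial in $y$ that is unbiased for $xx^*$ at all such signals.
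\end{remark}

\section{Conclusions}\label{sec5}

Unbiased estimators for phase retrieval in Gaussian noise exist at low redundancy, but their variance is infinite. For every injective frame, their best integrability on the scale $\Psi_c$ is determined by the sublevel sets of the IRLS criterion. The optimal index $\sqrt{m\,\snr}$ is reached by generic frames of $4n-4$ vectors and by no smaller frame. For the same frames, finite variance costs a bias with the sharp exponent $-m\,\snr/2$.

These are existence results, and we make no claim about the cost of evaluating the estimators. Corollary \ref{c:A} and Theorem \ref{t:4n} give two conditions under which the collision radius is positive. We do not know whether it can vanish for an injective frame that satisfies neither.

\begin{thebibliography}{99}

\bibitem{AA17} I. Andrews, T. B. Armstrong, Unbiased instrumental variables estimation under known first-stage sign, Quant. Econ. 8 (2017), 479--503.

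\bibitem{Bal09} R. Balan, A nonlinear reconstruction algorithm from absolute value of frame coefficients for low redundancy frames, Proc. SampTA, Marseille, 2009.

\bibitem{Bal12} R. Balan, Reconstruction of signals from magnitudes of redundant representations, arXiv:1207.1134.

\bibitem{Bal16} R. Balan, Reconstruction of signals from magnitudes of redundant representations: the complex case, Found. Comput. Math. 16 (2016), 677--721; arXiv:1304.1839.

\bibitem{Bal16b} R. Balan, Frames and phaseless reconstruction, arXiv:1601.03425.

\bibitem{BBCE09} R. Balan, B. G. Bodmann, P. G. Casazza, D. Edidin, Painless reconstruction from magnitudes of frame coefficients, J. Fourier Anal. Appl. 15 (2009), 488--501.

\bibitem{BCMN14} A. S. Bandeira, J. Cahill, D. G. Mixon, A. A. Nelson, Saving phase: injectivity and stability for phase retrieval, Appl. Comput. Harmon. Anal. 37 (2014), 106--125.

\bibitem{CEHV15} A. Conca, D. Edidin, M. Hering, C. Vinzant, An algebraic characterization of injectivity in phase retrieval, Appl. Comput. Harmon. Anal. 38 (2015), 346--356; arXiv:1312.0158.

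\bibitem{Dem92} J.-P. Demailly, Regularization of closed positive currents and intersection theory, J. Algebraic Geom. 1 (1992), 361--409.

\bibitem{DS89} H. Doss, J. Sethuraman, The price of bias reduction when there is no unbiased estimate, Ann. Statist. 17 (1989), 440--442.

\bibitem{Har33} G. H. Hardy, A theorem concerning Fourier transforms, J. London Math. Soc. 8 (1933), 227--231.

\bibitem{Har77} R. Hartshorne, {\em Algebraic Geometry}, Springer, 1977.

\bibitem{Hor90} L. H\"ormander, {\em An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.

\bibitem{JJP26} Z. Jabbar, Y. Jiang, A. A. Popov, Unbiased estimation of squared concentration in the Fisher--von Mises--Langevin distribution and the impossibility of unbiased concentration, arXiv:2606.04267.

\bibitem{KP67} A. M. Kagan, V. P. Palamodov, Incomplete exponential families and unbiased minimum variance estimates I, Teor. Veroyatnost. i Primenen. 12 (1967), 39--50.

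\bibitem{Kol50} A. N. Kolmogorov, Unbiased estimates, Izv. Akad. Nauk SSSR Ser. Mat. 14 (1950), 303--326.

\bibitem{QFSHX17} C. Qian, X. Fu, N. D. Sidiropoulos, L. Huang, J. Xie, Inexact alternating optimization for phase retrieval in the presence of outliers, arXiv:1605.00973.

\bibitem{QSHHS16} C. Qian, N. D. Sidiropoulos, K. Huang, L. Huang, H. C. So, Phase retrieval using feasible point pursuit: algorithms and Cram\'er--Rao bound, arXiv:1509.08451.

\bibitem{SLS18} A. Somekh-Baruch, A. Leshem, V. Saligrama, On the non-existence of unbiased estimators in constrained estimation problems, arXiv:1609.07415.

\bibitem{Vin15} C. Vinzant, A small frame and a certificate of its injectivity, arXiv:1502.04656.

\bibitem{VN93} V. G. Voinov, M. S. Nikulin, {\em Unbiased Estimators and Their Applications}, Vol. 1, Kluwer, 1993.

\end{thebibliography}

\end{document}
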